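# Error Bounds for Descriptions of Simple Polytopes: the Sharp Size of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azé characterized error bounds for systems $\phi(x)\in K$, with $K$ Fréchet regular, by an inner condition. We determine how large the blocks of such a system must be when its solution set is a simple polytope of dimension $n\ge4$. Every such polytope is described, in a neighborhood of itself and with an error bound, by $n(n+1)$ polynomial matrix inequalities of order $n-1$. For every $m$, some such polytope has no description with an error bound by $m$ analytic constraints, each being a matrix inequality of order at most $n-2$, a second-order cone constraint of any dimension, or an inclusion in a Fréchet regular subset of $\mathbb R^{n-2}$. Under Robinson's condition, the critical order of the matrix inequalities is $n$.

**AMS classification numbers:** 90C31, 49J52, 90C22, 52B11, 05D10

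**Key-words:** Error bounds, Fréchet regular sets, matrix inequalities, Robinson's condition, simple polytopes.

## 1 Introduction and notations

This paper concerns the cost of requiring an error bound in the description of a feasible set. Let $P\subset\mathbb R^n$ be a polytope. A *description* of $P$ by $m$ constraints is a representation
$$P=\{x\in U:\ \phi_r(x)\in K_r,\ r=1,\dots,m\},\tag{1.1}$$
where $U\supset P$ is open, $K_r$ is a closed subset of a Euclidean space $Y_r$, and $\phi_r:U\to Y_r$ is real analytic. It has an *error bound* if every point of $P$ has a neighborhood on which, for some $\tau>0$,
$$\tau\,d_P(x)\le\sum_r d_{K_r}(\phi_r(x)).$$
When $K_r$ is the cone $\mathbb S^s_+$ of positive semidefinite $s\times s$ matrices, we call the constraint a *matrix inequality of order* $s$.

Extending work of Zheng and Ng [12], Azé [4] characterized error bounds by an inner condition when the $K_r$ are Fréchet regular. He also showed that an error bound is equivalent to the existence of uniformly bounded multipliers [4, Theorem 4.1], so that no weaker qualification yields such multipliers. His framework relaxes both convexity and Robinson's condition [10]. We ask how small it allows the constraints to be, if their number is to depend only on $n$.

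For simple polytopes of dimension $n\ge4$ the answer is as follows.

- With an error bound, matrix inequalities of order $n-1$ suffice (Theorem 5.1). Order $n-2$ does not, even with the help of second-order cones and of arbitrary Fréchet regular subsets of $\mathbb R^{n-2}$ (Theorem 4.1).
- With Robinson's condition, the critical order is $n$ (same theorems).
- For $n\ge5$ there is a family of polytopes on which order $2$ suffices with an error bound, while Robinson's condition requires order $n$ (Theorem 6.1).

The lower bounds use analyticity, and (1.1) allows no auxiliary variables.

If no qualification is required, $n$ scalar polynomial inequalities suffice, by results of Averkov and Henk [3] and Averkov and Bröcker [2]. Lower bounds on the order of blocks are known for *linear lifts* of convex cones, from the work of Fawzi [6], Averkov [1] and Saunderson [11]. We borrow from them the idea of coloring sets of indices by ranks. Their obstruction is neighborliness, which stops at $n/2$ for polytopes other than simplices, so we need different polytopes.

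These are built in Section 3. The use of the Hales–Jewett theorem for coloring geometric hypergraphs follows Lee and Nevo [9]. To our recollection, it was combined with a Veronese lifting by Dobbins and Lee [5] to obtain polytopes of large weak chromatic number. Lemma 3.2 applies that idea to cones over other complexes. We give its proof in full.

We use the following notations.

- $B$ is the closed unit ball and $N_K(y)$ is the Fréchet normal cone.
- A closed set $K$ is *Fréchet regular* [4, Definition 3.1] if two conditions hold at each $\bar y\in K$. First, $N_K(\bar y)$ equals the Clarke normal cone. Second, for every $\varepsilon>0$, one has $\langle\zeta,y'-y\rangle\le\varepsilon\|y'-y\|$ for all $y,y'\in K$ near $\bar y$ and $\zeta\in N_K(y)\cap B$. Passing to the limit in this inequality shows that $N_K$ has a closed graph. The class contains the closed convex sets and is stable under products.
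- Matrix inequalities $G_r(x)\succeq0$ satisfy *Robinson's condition* if for each $x\in P$ there is $d$ with $G_r(x)+G_r'(x)d\succ0$ for all $r$.
- A simple $n$-polytope is written $P=\{\ell_1\ge0,\dots,\ell_N\ge0\}$, with one affine function for each facet. We set $F_I=\{x\in P:\ell_j(x)=0,\ j\in I\}$ and $\Delta(P)=\{I:F_I\ne\emptyset\}$. The direction space of $F_I$ is $T_I$. A vertex is identified with the set of the $n$ facets containing it. We write $I\cup i$ for $I\cup\{i\}$.

## 2 A combinatorial consequence of the inner condition

We first need a measure of the size of a constraint.

**Definition 2.1** *A Fréchet regular subset $K$ of a Euclidean space $Y$ has rank at most $s$ if one of the following holds:*

*(a) $\dim Y\le s$;*

*(b) there are real algebraic sets $Y=Z_0\supset\dots\supset Z_s\supset Z_{s+1}=\emptyset$ such that, whenever $y_\nu\to y$ within one of the sets $K\cap(Z_j\setminus Z_{j+1})$, every element of $N_K(y)$ is a limit of elements of $N_K(y_\nu)$.*

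**Example 2.1** The cone $\mathbb S^s_+$ has rank at most $s$. Take for $Z_j$ the matrices of corank at least $j$. The normals at $A$ are the negative semidefinite matrices supported on $\ker A$, and the projector onto $\ker A$ is continuous at constant rank.

The second-order cone $\{y_0\ge\|y'\|\}$ has rank at most $2$ in every dimension: take $Z_1=\{y_0^2=\|y'\|^2\}$ and $Z_2=\{0\}$.

**Lemma 2.1** *Let $P$ be a simple polytope, let $K$ have rank at most $s$, and let $\phi$ be analytic near $P$ with $\phi(P)\subset K$. There is a nondecreasing function $c:\Delta(P)\to\{0,\dots,s\}$ with the following property. If $I\subset J\in\Delta(P)$ and $c(I)=c(J)$, then*
$$N_K(\phi(z))\perp\phi'(z)T_I\quad\text{for all $z$ in a dense subset of }F_J.\tag{2.1}$$

**Proof.** If $x\in\operatorname{ri}F_I$ and $v\in T_I$, then $\phi(x\pm\varepsilon v)\in K$ for small $\varepsilon$. Hence
$$N_K(\phi(x))\perp\phi'(x)T_I\quad\text{for all }x\in\operatorname{ri}F_I.\tag{2.2}$$

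In case (a), set
$$c(I)=\dim Y-\max_{x\in F_I}\dim\phi'(x)T_I .$$
This function is nondecreasing. By analyticity, the maximum defining $c(J)$ is attained at a dense set of points $z\in\operatorname{ri}F_J$. If $c(I)=c(J)$, then $\phi'(z)T_J=\phi'(z)T_I$ at these points, and (2.2) for $J$ gives (2.1).

In case (b), set $c(I)=\max\{j:\phi(F_I)\subset Z_j\}$, which is again nondecreasing. Suppose $c(I)=c(J)=j$. By analyticity, $\phi(z)\notin Z_{j+1}$ for a dense set of $z\in F_J$. Approach such a $z$ by points $z_\nu\in\operatorname{ri}F_I$. Eventually $\phi(z_\nu)\in Z_j\setminus Z_{j+1}$, and we obtain (2.1) by passing to the limit in (2.2). ■

**Proposition 2.1** *Let (1.1) be a description of a simple $n$-polytope with an error bound, by sets $K_r$ of rank at most $s$. Let $c_1,\dots,c_m$ be given by Lemma 2.1. Enumerate the facets at a vertex as $i,j_1,\dots,j_{n-1}$, and put $I_b=\{j_1,\dots,j_b\}$. Then there is a single index $r$ such that*
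$$c_r(I_b\cup i)>c_r(I_b)\quad\text{for all }b=0,\dots,n-1.\tag{2.3}$$

**Proof.** Let $K=\prod K_r$ and $\phi=(\phi_r)_r$. By [4, Theorem 3.1] and compactness, the error bound yields $\tau>0$ such that the inner condition
$$N_P(x)\cap\tau B\subset\phi'(x)^*\big(N_K(\phi(x))\cap B\big)\tag{2.4}$$
holds for all $x\in P$. Choose $v\in T_{I_{n-1}}$ with $\langle\nabla\ell_i,v\rangle=1$, and set
$$g_r(x)=\max\{|\langle\zeta,\phi_r'(x)v\rangle|:\ \zeta\in N_{K_r}(\phi_r(x))\cap B\}.$$
These functions are upper semicontinuous on $P$, because $N_{K_r}$ has a closed graph. Since $-\nabla\ell_i\in N_P(x)$ on $F_{\{i\}}$, (2.4) gives $\kappa>0$ with
$$g_1+\dots+g_m\ge\kappa\quad\text{on }F_{\{i\}}.\tag{2.5}$$

Suppose that for each $r$ there is $b_r$ with $c_r(I_{b_r}\cup i)=c_r(I_{b_r})$. The set $W_r=\{g_r<\kappa/m\}$ is open in $P$. By Lemma 2.1, it contains a dense subset of $F_{I_{b_r}\cup i}$.

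We show by descending induction on $b$ that $\bigcap_{b_r\ge b}W_r$ meets $F_{I_b\cup i}$. The set $\bigcap_{b_r>b}W_r$ meets this face: for $b=n-1$ it is all of $P$, and otherwise it meets the smaller face $F_{I_{b+1}\cup i}$. Its trace on $F_{I_b\cup i}$ is thus open and nonempty. The trace stays nonempty after intersection with the open dense traces of the $W_r$ with $b_r=b$.

For $b=0$ this contradicts (2.5). ■

## 3 A class of simple polytopes

An *$n$-graph* on a finite set $V$ is a family $\mathcal H$ of $n$-subsets whose union is $V$. Its *faces* are the subsets of its members. Throughout this section $n\ge4$.

**Definition 3.1**

*(a) A realization of $\mathcal H$ is a list $(1,t,t^2,\alpha,\beta_1,\dots,\beta_{n-3})$ of real functions on $V$, with $t$ injective, such that for every $\sigma\in\mathcal H$:*

- *the values of the list at the points of $\sigma$ are linearly independent vectors of $\mathbb R^{n+1}$;*
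- *some linear combination of the list, with a positive coefficient of $\alpha$, vanishes on $\sigma$ and is positive on $V\setminus\sigma$. We call it a witness for $\sigma$.*

*(b) $\mathcal H$ is $M$-unavoidable if, for every coloring $\chi$ of its faces with $M$ colors, there is a member $\{i,j_1,\dots,j_{n-1}\}$ whose elements all have the same color and such that, with $I_b=\{j_1,\dots,j_b\}$,*
$$\chi(I_b\cup i)=\chi(I_{b+1})\quad\text{for }0\le b\le n-4,\tag{3.1}$$
$$\chi(I_{n-3}\cup i)=\chi(J)\quad\text{for some }J\subset I_{n-1}.\tag{3.2}$$

By linear independence, the two conditions in (a) survive small perturbations of the list, with witnesses whose coefficients are close to the original ones.

**Lemma 3.1** *For every $M$ there is an $M$-unavoidable $4$-graph which has a realization.*

**Proof.** *The $4$-graph.* Number the pairs in $\{1,\dots,M+1\}$ by $e=1,\dots,E$, and let $R=EM^2+1$. Set
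$$V=\{1,\dots,R\}^E\times\{1,\dots,M+1\}.$$
Call each set $\{g\}\times\{1,\dots,M+1\}$ a *cluster*. It contains one pair of each type $e$. Whenever $g$ and $g'$ differ exactly in coordinate $e$, the union of the pairs of type $e$ of their clusters is a member of $\mathcal H$, said to be of type $e$.

Given $\chi$, choose in each cluster a pair whose two elements have the same color. Label the cluster by the type of this pair, the color of its elements, and the color of the pair. Some label, with type $e$ say, is carried by more than $R^{E-1}$ clusters. Two of these differ only in coordinate $e$. The resulting member is monochromatic and satisfies (3.1) and (3.2).

*One cluster.* For a list $(1,t,t^2,\alpha,\beta)$ and $w\in\mathbb R^2$, write
$$h_j(w)=\alpha_j+w_1\beta_j+w_2t_j^2 .$$
Say that a set is *exposed at $w$* if some function $j\mapsto h_j(w)+at_j+b$ vanishes on it and is positive elsewhere.

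On $\{1,\dots,M+1\}$ take $t_u=10^u$, $\alpha=t^4$ and $\beta=t^3$. For $u<v$ and $\theta\in(t_v,10t_v)$, the quartic
$$(t-t_u)^2(t-t_v)(t-\theta)=t^4+w_1t^3+w_2t^2+at+b$$
exposes $\{u,v\}$. A computation gives
$$w_1^2-4w_2=(\theta-t_v)^2-4t_u(\theta+t_v),$$
which changes sign on $(t_v,10t_v)$. So each pair $e$ is exposed at a point $w^e$ of the parabola $w_2=w_1^2/4$. Exposure of a pair is an open condition on $w$, so we may take the $w^e$ distinct.

Consider the affine coordinates centered at $w^e$,
$$Y_e=w_1-w_1^e,\qquad X_e=w_2-w_2^e-\tfrac12w_1^eY_e .$$
The function $X_e$ is positive at all other points of the parabola. Choose closed discs $\Omega_e$ centered at $w^e$, so small that the pair $e$ is exposed throughout $\Omega_e$ and that $X_e>0$ on $\Omega_{e'}$ for $e'\ne e$. Define
$$H_e(t,w)=\eta^2t^4+\eta\,Y_e(w)\,t^3+X_e(w)\,t^2 .$$
For $\eta>0$ small enough, the following hold.

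(H1) If $w\in\Omega_{e'}$ with $e'\ne e$, then $H_e(\cdot,w)$ is strictly convex on $[1,R]$.

(H2) For distinct $k,k'\in\{1,\dots,R\}$, the unique $w$ for which $H_e(t,w)-\eta^2(t-k)^2(t-k')^2$ is affine in $t$ is interior to $\Omega_e$.

Indeed, the point in (H2) has $Y_e=-2\eta(k+k')$ and $X_e=\eta^2(k^2+4kk'+k'^2)$.

*Induction.* For $e=0,\dots,E$ we construct a list on $\{1,\dots,R\}^e\times\{1,\dots,M+1\}$, with $t$ injective, such that:

(i) for $e'>e$, every pair of type $e'$ is exposed at every point of $\Omega_{e'}$;

(ii) for $e'\le e$, every member of type $e'$ has independent vectors and is exposed at some point of $\Omega_{e'}$.

Stage $0$ has just been done. Given stage $e-1$, take $R$ copies of it, indexed by $k$, and set
$$t_{kj}=k+\varepsilon t_j,\qquad h_{kj}(w)=H_e(k,w)+\varepsilon t_j\,\partial_tH_e(k,w)+\varepsilon^2h_j(w).$$
The coefficient of $w_2$ in $h_{kj}$ is $k^2+2\varepsilon kt_j+\varepsilon^2t_j^2=t_{kj}^2$. Hence these formulas define a list of the required form, and $t$ is injective for small $\varepsilon>0$. On each copy the new list spans the same functions as the old one, so independence is preserved. With $Q(t)=H_e(t,w)+At+C$ we have
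$$h_{kj}(w)+At_{kj}+C=Q(k)+\varepsilon t_jQ'(k)+\varepsilon^2h_j(w).\tag{3.3}$$

Suppose that $h_j(w)+at_j+b$ exposes a set at stage $e-1$, where $w\in\Omega_{e'}$ and $e'\neq e$. Choose $A,C$ such that
$$Q(k)=\varepsilon^2b,\qquad Q'(k)=\varepsilon a.\tag{3.4}$$
On copy $k$, (3.3) is $\varepsilon^2$ times the old exposing function. On another copy $k''$ it tends, as $\varepsilon\to0$, to the excess at $k''$ of $H_e(\cdot,w)$ over its tangent at $k$. This is positive by (H1). For pairs, $a$ and $b$ are affine in $w$, so the convergence is uniform on $\Omega_{e'}$. This proves (i), and (ii) for $e'<e$.

Now take a pair of type $e$ in copy $k$ and one in copy $k'\ne k$. The vanishing of (3.3) at these four points is equivalent to (3.4) at $k$ and at $k'$, where $a,b$ are the affine functions of $w$ attached to each pair. This is a linear system of four equations in $(w_1,w_2,A,C)$. For $\varepsilon=0$, Hermite interpolation shows that it has the unique solution
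$$Q=\eta^2(t-k)^2(t-k')^2 .$$
For small $\varepsilon$ it is therefore still nonsingular, which proves independence, and its solution has $w\in\Omega_e$ by (H2). By (i) at stage $e-1$, (3.3) is positive at the other points of copies $k$ and $k'$. On any other copy $k''$ it is close to $\eta^2(k''-k)^2(k''-k')^2>0$. This proves (ii) for $e'=e$.

Stage $E$ is a realization of $\mathcal H$. ■

A *line* in $V^D$ is the set of all words that have prescribed letters outside a nonempty set $W$ of positions and are constant on $W$. It is identified with $V$. Two distinct lines share at most one word. The Hales–Jewett theorem [7] states that, given $V$ and $M$, if $D$ is large then every $M$-coloring of $V^D$ has a monochromatic line.

**Lemma 3.2** *Let $\mathcal H$ be an $n$-graph on $V_0$ which has a realization. Let $V=V_0\cup\{o\}$, with $o$ a new point, and let $\mathcal C=\{\sigma\cup o:\sigma\in\mathcal H\}$. For every $D$, the $(n+1)$-graph obtained by placing a copy of $\mathcal C$ on each line of $V^D$ has a realization.*

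**Proof.** Write the realization as $(1,t,t^2,\alpha,\beta,\xi)$, where $\xi$ collects the last $n-4$ functions. Extend it to $o$ by a new value $t_o$ and by $\alpha_o=\beta_o=0$, $\xi_o=0$. Appending the function equal to $1$ at $o$ and $0$ elsewhere realizes $\mathcal C$.

Perturb this last function into $\gamma$, where $\gamma_o=1$ and $\gamma_j=\kappa\beta_j/(t_j-t_o)$ for $j\in V_0$, with $\kappa>0$ small. Then $(t-t_o)\gamma=\kappa\beta$ on $V$. Hence $\mathcal C$ is realized by
$$(1,\ t,\ t^2,\ \alpha,\ \gamma,\ t\gamma,\ \xi).\tag{3.5}$$

Choose $p,p'\in(0,\infty)^D$. For a function $f$ on $V$ and a word $\omega$, put $\hat f(\omega)=\sum_kp_kf(\omega_k)$. Let
$$x=\hat t,\qquad y(\omega)=\sum_kp_k't(\omega_k).$$
The injection $\omega\mapsto(t(\omega_k))_k$ sends each line of $V^D$ into an affine line of $\mathbb R^D$ which contains the image of no other word. So, for generic $p,p'$, the function $x$ is injective, and each line $L$ is exactly the zero set of a function $y-\lambda x-\mu$.

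Set $\tilde y=y+\varepsilon^2\hat\gamma$. We claim that, for small $\varepsilon>0$, the list
$$(1,\ x,\ x^2,\ \tilde y^2+\varepsilon^3\hat\alpha,\ \tilde y,\ x\tilde y,\ \hat\xi)$$
is the required realization.

Fix $L$ and put $v=\tilde y-\lambda x-\mu$. An invertible linear change, which preserves the sign of the fourth coefficient of any combination, turns the list into
$$(1,\ x,\ x^2,\ \varepsilon^{-3}v^2+\hat\alpha,\ \varepsilon^{-2}v,\ \varepsilon^{-2}xv,\ \hat\xi).\tag{3.6}$$
On $L$ we have $v=\varepsilon^2\hat\gamma$, so (3.6) converges there to $(1,x,x^2,\hat\alpha,\hat\gamma,x\hat\gamma,\hat\xi)$. Moreover, on $L\simeq V$, each $\hat f$ equals a constant plus $(\sum_{k\in W}p_k)f$. The limit is thus obtained from (3.5) by a linear change of the same kind.

Consequently, for small $\varepsilon$, each member of the copy of $\mathcal C$ on $L$ has independent vectors and has a witness on $L$. The coefficients of this witness in (3.6) may be taken convergent, the fourth having a positive limit. Outside $L$, the fourth function in (3.6) is at least a positive multiple of $\varepsilon^{-3}$, and the others are $O(\varepsilon^{-2})$. The witness is therefore positive outside $L$ as well. ■

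**Lemma 3.3** *If an $n$-graph $\mathcal H$ on more than $n$ points has a realization, then $\mathcal H\subset\Delta(P)$ for some simple $n$-polytope $P$.*

**Proof.** Let $a_j\in\mathbb R^{n+1}$ be the value of the list at $j$. Let $\ell_j$ be the restriction of $\langle a_j,\cdot\rangle$ to the hyperplane $\Pi=\{x:\sum_j\langle a_j,x\rangle=1\}$. A witness for $\sigma$, suitably scaled, is a point $x_\sigma\in\Pi$. It is the only common zero of the $\ell_j$ with $j\in\sigma$, and the other $\ell_j$ are positive there.

Add the inequalities of a large simplex of $\Pi$ containing all the $x_\sigma$ in its interior. A small generic perturbation of all the inequalities gives a simple polytope in which each $\sigma$ is a vertex. ■

**Proposition 3.1** *For all $n\ge4$ and $M$, there is a simple $n$-polytope $P$ such that $\Delta(P)$ contains an $M$-unavoidable $n$-graph.*

**Proof.** By Lemmas 3.1 to 3.3, it is enough to show that the construction of Lemma 3.2 preserves $M$-unavoidability when $D$ is large.

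Given $\chi$, the Hales–Jewett theorem provides a copy of $\mathcal C$ whose points all have the same color. In this copy, color each face $I$ of $\mathcal H$ by $\chi(I\cup o)$, and obtain $i,j_1,\dots,j_{n-1}$ from Definition 3.1(b). The sequence $i,o,j_1,\dots,j_{n-1}$ has the required properties: the case $b=0$ of (3.1) holds because $i$ and $o$ have the same color, and the other equalities are inherited. ■

## 4 Lower bounds on the size of the constraints

**Theorem 4.1** *For all $n\ge4$ and $m\ge1$ there is a simple $n$-polytope $P$ with the two following properties.*

*(a) No description of $P$ by at most $m$ analytic constraints, with sets $K_r$ of rank at most $n-2$, has an error bound.*

*(b) No description of $P$ by at most $m$ analytic matrix inequalities of order at most $n-1$ satisfies Robinson's condition.*

**Proof.** Take $P$ from Proposition 3.1 with $M=(n-1)^m$.

(a) Suppose that such a description has an error bound. Color $I\in\Delta(P)$ by the vector $(c_r(I))_r$, whose entries lie in $\{0,\dots,n-2\}$. Take $i,j_1,\dots,j_{n-1}$ and $J$ as in Definition 3.1(b), and then $r$ as in Proposition 2.1. By (2.3) and (3.1),
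$$c_r(I_{b+1})=c_r(I_b\cup i)>c_r(I_b)\quad\text{for }0\le b\le n-4,$$
so that $c_r(I_{n-3})\ge n-3$. By (2.3), monotonicity and (3.2),
$$c_r(I_{n-1}\cup i)>c_r(I_{n-1})\ge c_r(J)=c_r(I_{n-3}\cup i)>c_r(I_{n-3})\ge n-3 .$$
Thus $c_r$ takes a value at least $n-1$, a contradiction.

(b) Let the inequalities $G_r\succeq0$ describe $P$. At each boundary point of $P$ some $G_r$ is singular. By analyticity, on each facet some $\det G_r$ vanishes identically. Color the facet by such an $r$.

Since $m\le M$, there is a vertex $\bar x$ whose $n$ facets have the same color $r$. Near $\bar x$, the function $\det G_r$ is divisible by the product of the corresponding $\ell_j$. Hence $\det G_r(\bar x+\varepsilon d)=O(\varepsilon^n)$ for every $d$.

If $G_r(\bar x)+G_r'(\bar x)d\succ0$, then $G_r(\bar x+\varepsilon d)\succeq\kappa\varepsilon\,\mathrm{Id}$ for some $\kappa>0$ and all small $\varepsilon>0$. The order of $G_r$ must then be at least $n$. ■

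**Remark 4.1** In (a), the sets $K_r$ may depend on $P$ and need not be convex. By [4, Theorem 4.1], every description considered in (a) fails the Lagrange–Karush–Kuhn–Tucker property of [4, Definition 4.1] near some point of $P$.

## 5 Sharpness of the lower bounds

Let $G$ be a symmetric polynomial matrix. We say that $G$ *detects* the facet $i$ at $x\in F_{\{i\}}$ if there are a polynomial vector $u$ and a polynomial $p$ with
$$u^{\mathsf T}Gu=\ell_i\,p,\qquad p(x)>0 .$$

**Lemma 5.1** *Let $G_1,\dots,G_m$ be positive semidefinite on $P$. Assume that every facet is detected at each of its points by some $G_r$. Then the inequalities $G_r\succeq0$ describe $P$ with an error bound.*

**Proof.** If $G$ has order $s$, then $-u^{\mathsf T}Gu\le\|u\|^2d_{\mathbb S^s_+}(G)$. So, near any point of $P$, each $(-\ell_i)^+$ is bounded by a constant times the sum of the distances of the $G_r$ to their cones. Hoffman's inequality [8], $d_P\le C\max_i(-\ell_i)^+$, gives the error bound. It also gives (1.1) on a neighborhood $U$ of $P$. ■

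**Lemma 5.2** *Let $(\ell_j)_{j\in V}$ be affine functions and let $s\ge2$. Let $\Gamma$ be a family of subsets of $V$, any two of which share fewer than $s$ elements. For $\sigma\in\Gamma$, choose $i(\sigma)\in\sigma$ and put $q_\sigma=\prod_{l\in V\setminus\sigma}\ell_l$.*

*There are a polynomial matrix $G$ of order $s$, positive semidefinite on $S=\{\ell_j\ge0,\ j\in V\}$, polynomial vectors $u_j$ and polynomials $p_j$ such that $u_j^{\mathsf T}Gu_j=\ell_jp_j$ and, for each $\sigma\in\Gamma$,*
$$p_{i(\sigma)}\ge q_\sigma^3\quad\text{on }S\cap\{\ell_{i(\sigma)}=0\}.$$

**Proof.** Choose vectors $a_j\in\mathbb R^{s-1}$, $j\in V$, such that any $s-1$ or fewer are independent. For distinct $\sigma,\rho\in\Gamma$ there is then $\lambda_{\sigma\rho}\in\mathbb R^{s-1}$ with
$$\langle\lambda_{\sigma\rho},a_j\rangle=\delta_{j,i(\rho)}\quad\text{for all }j\in\sigma\cap\rho .$$
Define
$$u_j=\Big(a_j,\ \sum_{\rho:\,i(\rho)=j}q_\rho\Big),\qquad z_\sigma=\Big(-\sum_{\rho\ne\sigma}q_\rho\lambda_{\sigma\rho},\ 1\Big),\qquad G=\sum_{\sigma\in\Gamma}\ell_{i(\sigma)}\,q_\sigma\,z_\sigma z_\sigma^{\mathsf T}.$$
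Clearly $G\succeq0$ on $S$. We have
$$\langle z_\sigma,u_j\rangle=\delta_{j,i(\sigma)}\,q_\sigma+\sum_{\rho\ne\sigma}q_\rho\big(\delta_{j,i(\rho)}-\langle\lambda_{\sigma\rho},a_j\rangle\big).$$
Let $j\in\sigma$. The terms of the sum with $j\in\rho$ vanish, and the others are divisible by $\ell_j$. Hence
$$\langle z_\sigma,u_j\rangle\equiv\delta_{j,i(\sigma)}\,q_\sigma\pmod{\ell_j}\quad\text{for }j\in\sigma.\tag{5.1}$$

Each term $\ell_{i(\sigma)}q_\sigma\langle z_\sigma,u_j\rangle^2$ of $u_j^{\mathsf T}Gu_j$ is $\ell_j$ times a polynomial which is nonnegative on $S$. This is immediate if $j=i(\sigma)$ or $j\notin\sigma$, and it follows from (5.1) otherwise. For $j=i(\sigma)$, (5.1) shows that this polynomial equals $q_\sigma^3$ on $\{\ell_j=0\}$. ■

**Theorem 5.1** *Let $P$ be a simple $n$-polytope, $n\ge3$.*

*(a) $P$ has a description with an error bound by at most $n(n+1)$ polynomial matrix inequalities of order $n-1$.*

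*(b) $P$ has a description by one polynomial matrix inequality of order $n$ which satisfies Robinson's condition.*

**Proof.** (a) The graph of $P$ is $n$-regular, so its vertices split into at most $n+1$ classes of pairwise nonadjacent vertices. Two vertices of one class share fewer than $n-1$ facets. For each class $\Gamma$ and each $k\le n$, apply Lemma 5.2 with $s=n-1$, taking for $i(\sigma)$ the $k$-th element of $\sigma$.

Let $x\in F_{\{i\}}$. Some vertex $\sigma$ contains all the indices active at $x$, so $q_\sigma(x)>0$. One of our matrices has $\sigma\in\Gamma$ and $i(\sigma)=i$, and it detects $i$ at $x$. Lemma 5.1 applies.

(b) For each set $J$ of $n-1$ indices, let $z_J\in\mathbb R^n$ be the coefficient vector of $\prod_{j\in J}(T-j)$. Let $u_j=(1,j,\dots,j^{n-1})$, so that $\langle z_J,u_j\rangle=0$ exactly when $j\in J$. Set
$$G=\sum_{|J|=n-1}\Big(\prod_{l\notin J}\ell_l\Big)z_Jz_J^{\mathsf T}.$$
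This matrix is positive semidefinite on $P$.

Given $x\in P$, choose $\sigma$ as in (a). For $i\in\sigma$, the polynomial $u_i^{\mathsf T}Gu_i/\ell_i$ is a sum of terms which are nonnegative on $P$, and the term $J=\sigma\setminus\{i\}$ is positive at $x$. By Lemma 5.1, $G\succeq0$ describes $P$.

Let $x+d$ be interior to $P$. The vectors $z_{\sigma\setminus\{i\}}$, $i\in\sigma$, form a basis. Their weights in $G(x+\varepsilon d)$ are at least a positive multiple of $\varepsilon$, so $G(x+\varepsilon d)\succeq\kappa\varepsilon\,\mathrm{Id}$ with $\kappa>0$. Thus $G(x)+\varepsilon G'(x)d\succ0$ for small $\varepsilon>0$. ■

**Remark 5.1** One more scalar polynomial inequality allows $U=\mathbb R^n$ in Theorem 5.1. Indeed, by [2, Proposition 2.5], some polynomial is positive on $P$ and negative outside any given open semialgebraic neighborhood of $P$.

**Remark 5.2** Theorem 4.1 fails for $n=3$. The adjacency graph of the facets of a simple $3$-polytope is planar, hence properly colorable with four colors. The four products of the $\ell_j$ over the color classes describe the polytope, with independent active gradients.

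## 6 Application to the comparison with Robinson's condition

Over all simple $n$-polytopes, $n\ge4$, replacing Robinson's condition by an error bound lowers the critical order by exactly one. On suitable families the gain is much larger.

**Theorem 6.1** *For all $n\ge5$ and $m\ge1$ there is a simple $n$-polytope which has a description with an error bound by at most $2n$ polynomial matrix inequalities of order at most $2$, but no description satisfying Robinson's condition by at most $m$ analytic matrix inequalities of order at most $n-1$.*

**Proof.** The $(n-1)$-graph with a single member is realized by $(1,t,t^2,0,t^3,\dots,t^{n-2})$, with $t$ injective. By Lemma 3.2, the $n$-graph $\mathcal H$ of all lines in $V=\{1,\dots,n\}^D$ has a realization. Take $D$ so large that every $m$-coloring of $V$ has a monochromatic line.

By Lemma 3.3 and polarity, the faces of $\mathcal H$ form a subcomplex of the boundary of a simplicial $n$-polytope. Perform stellar subdivisions at all boundary faces $\rho$ outside this subcomplex, in order of decreasing dimension. The result is again the boundary of a simplicial polytope. Each of its faces is the union of a face of $\mathcal H$ and of vertices attached to a chain of faces $\rho$, where an old vertex outside $V$ is attached to itself.

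Let $P$ be the polar polytope. It has three properties:

- every member of $\mathcal H$ is a vertex of $P$;
- the indices of $V$ active at any point of $P$ lie in a member of $\mathcal H$;
- the facets outside $V$ fall into at most $n$ classes of pairwise disjoint facets, according to $|\rho|$.

For each of these classes, take the product of its functions $\ell_j$ as a matrix of order one. It detects each facet of the class at all its points. Next, for $k=1,\dots,n$, apply Lemma 5.2 to $(\ell_j)_{j\in V}$ with $\Gamma=\mathcal H$, $s=2$, and $i(\sigma)$ the $k$-th element of $\sigma$. By the second property, the resulting $n$ matrices detect every facet in $V$ at all its points. Lemma 5.1 gives the first assertion.

Every $m$-coloring of the facets of $P$ has a vertex whose $n$ facets have the same color. The second assertion follows as in the proof of Theorem 4.1(b). ■

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019).

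[2] G. Averkov, L. Bröcker, *Minimal polynomial descriptions of polyhedra and special semialgebraic sets*, arXiv:1002.0921.

[3] G. Averkov, M. Henk, *Representing simple d-dimensional polytopes by d polynomials*, Math. Program. **126** (2011).

[4] D. Azé, *Inner conditions for error bounds and metric subregularity of multifunctions*, preprint.

[5] M. G. Dobbins, S. Lee, *Polytopes with large transversal ratio*, preprint.

[6] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program. **175** (2019).

[7] A. W. Hales, R. I. Jewett, *Regularity and positional games*, Trans. Amer. Math. Soc. **106**, 222–229 (1963).

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Stand. **49**, 263–265 (1952).

[9] S. Lee, E. Nevo, *On colorings of hypergraphs embeddable in $\mathbb R^d$*, preprint (2023).

[10] S. M. Robinson, *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal. **13**, 497–513 (1976).

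[11] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, arXiv:1902.06401.

[12] X. Y. Zheng, K. F. Ng, *Metric subregularity for composite-convex generalized equations in Banach spaces*, Nonlinear Anal. **74**, 3311–3323 (2011).
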